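# A short proof of regularized Lagrangian duality for linearly constrained trust-region problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a nonempty feasible set defined by linear equations and one quadratic inequality, where the quadratic constraint function does not vanish identically on the solution set of the equations. Jeyakumar and Li proved that regularized Lagrangian duality, with dual attainment, holds for every quadratic objective bounded below on this set if and only if the Slater condition holds. We give a short, self-contained proof of their theorem under the same hypotheses. For sufficiency, a reciprocal change of variable along a line makes the constraint affine and the objective convex, and the multiplier is then an explicit infimum. For necessity, a directional derivative of the constraint serves as the objective. No joint-range convexity, separation theorem or subdifferential calculus is used.

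**Keywords** Nonconvex quadratic optimization · Regularized Lagrangian · Strong duality · Slater condition · S-lemma · Alternative theorems

**Mathematics Subject Classification** 90C20 · 90C26 · 90C46

## 1 Introduction

We study the model problem

$$(QP_f)\qquad \inf\ f(x)\quad \text{s.t.}\quad g(x)\le 0,\quad Hx=d,$$

where $f(x)=x^TAx+2a^Tx+\alpha$ and $g(x)=x^TBx+2b^Tx+\beta$ are quadratic functions on $\mathbb R^n$, $H\in\mathbb R^{k\times n}$ and $d\in\mathbb R^k$. The symmetric matrices $A$ and $B$ are arbitrary and may be zero. The choice $g(x)=\|x\|^2-1$ gives the trust-region problem with linear equality constraints.

The regularized Lagrangian dual assigns a multiplier to the inequality only:

$$(DP_f)\qquad \max_{\lambda\ge0}\ \inf_{x\in M}\ \{f(x)+\lambda g(x)\},\qquad M:=\{x:Hx=d\}.$$

Regularized duality is said to hold if the two optimal values agree and the dual value is attained. The Slater constraint qualification (SCQ) asks for a point $x_0\in M$ with $g(x_0)<0$.

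Suppose that the problem is feasible and that $g$ is not identically zero on $M$. The duality theorem of Jeyakumar and Li [9, Theorem 3.3], which extends [7], states that (SCQ) is then equivalent to regularized duality for every quadratic $f$ with finite optimal value. Their proof of sufficiency homogenizes the system, rules out solutions at infinity, and applies Dines' convexity theorem [3] and a separation theorem. Their proof of necessity reduces to $d=0$ and computes a normal cone by subdifferential calculus.

The sufficiency part is Yakubovich's S-lemma [15] on an affine subspace, for which several other proofs are known. We refer to [11] for a survey and to [14] for a recent account of related alternative theorems. There are proofs by semidefinite relaxation and rank-one decomposition [1,12], through Yuan's lemma for two quadratic forms [16], and by a topological minimax theorem [13]. A relaxed Dines theorem for $(QP_f)$ is given in [4]. Hauser [6] and Flores-Bazán and Opazo [5] restrict the two functions to lines, as we do. They derive a convexity property of the image, which is a possibly degenerate parabola, and then use dual cones or separation.

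Closest to our argument is a classical method for two homogeneous forms, associated with Krein and Shmul'yan [10] (see [2, Chap. II]). One compares the values of $f/g$ at points where $g$ has opposite signs, and takes an extremal ratio as the multiplier. We borrow this scheme. Its classical version concerns forms, and so reaches $(QP_f)$ only after homogenization.

The purpose of this paper is to simplify the proof of the duality theorem; the theorems themselves are known. We make two contributions.

The first is a direct proof of the ratio comparison for inhomogeneous functions, without case distinctions. It rests on the observation that if $g(z)=0$ and $f(z)\ge0$, then for every direction $u$,

$$s^2g(z+u/s)\ \text{ is affine in } s,\qquad s^2f(z+u/s)\ \text{ is convex in } s.$$

The comparison then follows because the chord slopes of a convex function are nondecreasing. This one step replaces the passage to a homogeneous system, the treatment of solutions at infinity and Dines' theorem. The substitution is the familiar reversal of a polynomial's coefficients, but we are not aware of its earlier use for this purpose.

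The second concerns necessity. As in [9], we test duality with an affine objective. We choose it explicitly as $f(x)=-\nabla g(x)^Tu$, which reduces the proof to the fact that $\lambda t^2-2t<0$ for small $t>0$.

Section 2 fixes notation and recalls the multiplier characterization of regularized duality. Section 3 contains the entire proof of the duality theorem.

## 2 Regularized duality and Lagrange multipliers

We write $v(\cdot)$ for the optimal value of a problem, $\ker(H)$ for the kernel of $H$, and $\mathbb R^m_+$ for the nonnegative orthant. Note that $M$ contains the line through any two of its points.

In this section only, we allow several constraints $g_i(x)=x^TB_ix+2b_i^Tx+\beta_i\le0$, $i=1,\dots,m$, with $B_i$ symmetric. Let $(QP)$ be the problem of minimizing $f$ on $M$ subject to these constraints. Put $L_\lambda=f+\sum_i\lambda_ig_i$, and let $(DP)$ be the problem of maximizing $\inf_M L_\lambda$ over $\lambda\in\mathbb R^m_+$. Since $L_\lambda\le f$ at feasible points, we have weak duality: $v(DP)\le v(QP)$.

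A vector $\lambda\in\mathbb R^m_+$ is a KKT multiplier at a feasible point $\bar x$ if $\nabla L_\lambda(\bar x)$ is orthogonal to $\ker(H)$ and $\lambda_ig_i(\bar x)=0$ for all $i$. The next result is [9, Theorem 2.1]. We need it only for Corollary 3.1, and include the standard saddle-point argument for completeness.

**Theorem 2.1** *Suppose that $(QP)$ has a minimizer. Then the following statements are equivalent:*

(i) *$v(QP)=v(DP)$ and $\operatorname{argmax}(DP)\ne\emptyset$.*

(ii) *At some feasible point there is a KKT multiplier $\lambda$ such that $A+\sum_i\lambda_iB_i$ is positive semidefinite on $\ker(H)$.*

*Proof* The expression

$$L_\lambda(\bar x+u)-L_\lambda(\bar x)=\nabla L_\lambda(\bar x)^Tu+u^T\Big(A+\sum_i\lambda_iB_i\Big)u$$

is nonnegative on $\ker(H)$ exactly when its linear part vanishes there and its quadratic part is nonnegative there. So (ii) says that

$$\inf_M L_\lambda=L_\lambda(\bar x)=f(\bar x)\tag{2.1}$$

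for some feasible $\bar x$ and some $\lambda\in\mathbb R^m_+$. By weak duality, this implies (i). Conversely, under (i), optimal $\bar x$ and $\lambda$ satisfy $f(\bar x)=\inf_M L_\lambda\le L_\lambda(\bar x)\le f(\bar x)$, which gives (2.1). □

## 3 Trust-region problems with linear equalities

We return to a single quadratic inequality and begin with the comparison of ratios.

**Lemma 3.1** (Ratio Inequality) *Let $f,g$ be quadratic functions such that $f\ge0$ at every point of $M$ where $g<0$. If $x,y\in M$ and $g(x)<0<g(y)$, then*

$$\frac{f(x)}{g(x)}\le\frac{f(y)}{g(y)}.\tag{3.1}$$

*Proof* Let $z$ be the first zero of $g$ on the segment from $x$ to $y$. Since $g<0$ on $[x,z)$, continuity gives $f(z)\ge0$. Put $u=y-z$, so that $x=z+u/\sigma$ for some $\sigma<0$. For $s\ne0$, let

$$\begin{aligned}
\varphi(s)&:=s^2f(z+u/s)=f(z)\,s^2+\big(\nabla f(z)^Tu\big)s+u^TAu,\\
\psi(s)&:=s^2g(z+u/s)=\big(\nabla g(z)^Tu\big)s+u^TBu.
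\end{aligned}$$

The right-hand sides define a convex function $\varphi$ and an affine function $\psi$ on all of $\mathbb R$.

As $\psi(\sigma)<0<\psi(1)$, we have $\psi(s)=c(s-r)$ with $c>0$ and $\sigma<r<1$. For every nonzero $s<r$ we have $\psi(s)<0$, so $\varphi(s)\ge0$ by hypothesis. Hence $\varphi(r)\ge0$ by continuity. This and the convexity of $\varphi$ give

$$\frac{\varphi(\sigma)}{\sigma-r}\le\frac{\varphi(\sigma)-\varphi(r)}{\sigma-r}\le\frac{\varphi(1)-\varphi(r)}{1-r}\le\frac{\varphi(1)}{1-r}.$$

Dividing by $c$, we obtain $\varphi(\sigma)/\psi(\sigma)\le\varphi(1)/\psi(1)$, which is (3.1). □

Taking an infimum in (3.1) yields the alternative theorem [9, Theorem 3.1] (see also [8,16]), together with a formula for the multiplier.

**Theorem 3.1** (Alternative Theorem) *For quadratic functions $f$ and $g$, exactly one of the following statements holds:*

(i) *There is $x\in M$ with $f(x)<0$ and $g(x)<0$.*

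(ii) *There is $(\lambda_0,\lambda_1)\in\mathbb R^2_+\setminus\{(0,0)\}$ with $\lambda_0f+\lambda_1g\ge0$ on $M$.*

*If* (i) *fails and* (SCQ) *holds, one may take*

$$\lambda_0=1,\qquad \lambda_1=\inf\left\{-\frac{f(x)}{g(x)}:\ x\in M,\ g(x)<0\right\}.\tag{3.2}$$

*Proof* The two statements are clearly incompatible. Suppose that (i) fails. If $g\ge0$ on $M$, take $(\lambda_0,\lambda_1)=(0,1)$. Otherwise there is a Slater point $x_0$, and the set in (3.2) is a nonempty set of nonnegative numbers, so $0\le\lambda_1<\infty$.

Let $y\in M$. If $g(y)<0$, then $\lambda_1\le-f(y)/g(y)$ by definition. If $g(y)>0$, then $\lambda_1\ge-f(y)/g(y)$ by Lemma 3.1. Either way,

$$f(y)+\lambda_1g(y)\ge0.$$

If $g(y)=0$, the same inequality follows by continuity, because $g$ has at most two zeros on the line through $x_0$ and $y$. □

We can now prove the theorem of Jeyakumar and Li [9, Theorem 3.3].

**Theorem 3.2** (Duality Theorem) *Let $g$ be a quadratic function that is not identically zero on $M=\{x:Hx=d\}$, and suppose that $F:=\{x\in M:g(x)\le0\}$ is nonempty. Then the following statements are equivalent:*

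(i) *There is $x_0\in M$ with $g(x_0)<0$.*

(ii) *For every quadratic function $f$ with $v(QP_f)$ finite, $v(QP_f)=v(DP_f)$ and $\operatorname{argmax}(DP_f)\ne\emptyset$.*

*Proof* [(i) ⇒ (ii)] Let $\mu=v(QP_f)$ be finite. No point of $M$ satisfies both $f-\mu<0$ and $g<0$. Theorem 3.1, applied to $f-\mu$ and $g$, gives $\lambda\ge0$ with $f+\lambda g\ge\mu$ on $M$. By weak duality, $v(DP_f)=\mu$ and $\lambda$ is optimal.

[Not (i) ⇒ Not (ii)] Suppose that $g\ge0$ on $M$. Choose $z\in F$, choose $y\in M$ with $g(y)>0$, and set

$$u=y-z\in\ker(H),\qquad f(x)=-\nabla g(x)^Tu.$$

The function $f$ is affine. Every point of $F$ minimizes $g$ over $M$, so $f=0$ on $F$ and $v(QP_f)=0$.

The polynomial $t\mapsto g(z+tu)$ has degree at most two, and it vanishes together with its derivative at $t=0$. Thus $g(z+tu)=t^2g(y)$, and differentiation gives $f(z+tu)=-2t\,g(y)$. For each $\lambda\ge0$ we therefore have

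$$(f+\lambda g)(z+tu)=(\lambda t^2-2t)\,g(y)<0\qquad\text{for small }t>0.$$

So no multiplier attains the dual value $0$, and (ii) fails. □

The following example shows how the substitution in Lemma 3.1 removes the nonconvexity.

*Example 3.1* Consider the problem

$$\min\{-x_2^2-x_1:\ x_1^2+x_2^2-2\le0,\ x_1+x_2=0\}.$$

At the point $(t,-t)$ of $M$ we have $f=-t^2-t$ and $g=2(t^2-1)$. The optimal value is $\mu=-2$, and $f-\mu=(1-t)(t+2)$ is strictly concave. With $z=u=(1,-1)$, the substitution turns $f-\mu$ and $g$ into

$$\varphi(s)=-3s-1,\qquad \psi(s)=4s+2,$$

which are both affine. Formula (3.2), applied to $f-\mu$, gives

$$\lambda=\inf_{|t|<1}\frac{t+2}{2(t+1)}=\frac34,$$

and indeed $f+\frac34g-\mu=\frac12(t-1)^2\ge0$ on $M$.

Finally, we specialize to the ball constraint (cf. [9, Corollary 3.1]).

**Corollary 3.1** *Let $g(x)=\|x\|^2-1$. Suppose that $F\ne\emptyset$ and that $M$ does not consist of a single unit vector. Then the following statements are equivalent:*

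(i) *There is $x_0\in M$ with $\|x_0\|<1$.*

(ii) *Regularized duality holds for every quadratic objective $f$.*

(iii) *For every quadratic objective $f(x)=x^TAx+2a^Tx+\alpha$, there is a KKT multiplier $\lambda$ at some feasible point such that $A+\lambda I_n$ is positive semidefinite on $\ker(H)$.*

*Proof* The unit sphere contains no line, so the assumption on $M$ ensures that $g$ is not identically zero on $M$. As $F$ is compact, every $f$ has a minimizer on $F$. Now apply Theorems 3.2 and 2.1. □

The assumption on $M$ is not stated in [9, Corollary 3.1], but it is needed there too. If $M$ consists of one unit vector, then (ii) holds trivially while (i) fails.

## References

1. Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization: Analysis, Algorithms, and Engineering Applications. SIAM, Philadelphia (2001)
2. Bognár, J.: Indefinite Inner Product Spaces. Springer, Berlin (1974)
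3. Dines, L.L.: On the mapping of quadratic forms. Bull. Am. Math. Soc. **47**, 494–498 (1941)
4. Flores-Bazán, F., Cárcamo, G.: A geometric characterization of strong duality in nonconvex quadratic programming with linear and nonconvex quadratic constraints. Math. Program. **145**, 263–290 (2014)
5. Flores-Bazán, F., Opazo, F.: Joint-range convexity for a pair of inhomogeneous quadratic functions and applications to QP. arXiv:1508.01612 (2015)
6. Hauser, R.: The S-procedure via dual cone calculus. arXiv:1305.2444 (2013)
7. Jeyakumar, V., Huy, N.Q., Li, G.: Necessary and sufficient conditions for S-lemma and nonconvex quadratic optimization. Optim. Eng. **10**, 491–503 (2009)
8. Jeyakumar, V., Lee, G.M., Li, G.: Alternative theorems for quadratic inequality systems and global quadratic optimization. SIAM J. Optim. **20**, 983–1001 (2009)
9. Jeyakumar, V., Li, G.: Regularized Lagrangian duality for linearly constrained quadratic optimization and trust-region problems. J. Glob. Optim. **49**, 1–14 (2011)
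10. Krein, M.G., Shmul'yan, Yu.L.: Plus-operators in a space with indefinite metric (in Russian). Mat. Issled. **1**, 131–161 (1966)
11. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)
12. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)
13. Tuy, H., Tuan, H.D.: Generalized S-lemma and strong duality in nonconvex quadratic programming. J. Glob. Optim. **56**, 1045–1072 (2013)
14. Wang, M.-C., Sheu, R.-L., Nguyen, H.-Q.: Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities. arXiv:2608.30571 (2026)
15. Yakubovich, V.A.: S-procedure in nonlinear control theory. Vestnik Leningrad Univ. **1**, 62–77 (1971)
16. Yuan, Y.X.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63 (1990)
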